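# A Short Proof That Inductive Expertise Cannot Be Synthesized from Pairs of Indices

Claude

*Autonomous unpublished manuscript*

Osherson, Stob, and Weinstein showed that no program converts every description of two r.e. indices into a machine that identifies the indexed languages from text. We derive this theorem from one repeated search and the recursion theorem. A variant of the search proves two more of their nonperformability results at once, including the basic one for total recursive functions.

*Contents.* 1. Preliminaries. 2. Synthesizers and mind changes. 3. Pairs of indices in RE. 4. Identifiable collections in $\mathrm{RE}_{\mathrm{svt}}$. 5. Concluding remarks.

Any two r.e. languages can be identified by a single machine. Osherson, Stob, and Weinstein (1988; henceforth SIE) discovered that such a machine cannot in general be computed from indices for the languages. Their paper labels no result a theorem, and we take this one, their Proposition 3A, as its main result. Since much of SIE concerns functions, we also treat the corresponding result for functions. Specifically, we prove that no synthesizer succeeds on

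— all descriptions that list exactly two indices (SIE, Proposition 3A);

— all descriptions of identifiable collections of total recursive functions, where irrelevant indices may be listed too (SIE, Proposition 4D);

— all descriptions of identifiable collections of languages that list no two equivalent indices (SIE, Proposition 3C).

The original proof of the first result steers the machine back and forth between a finite language and the set of all numbers. The steering is unnecessary. We collect changes of conjecture wherever they occur, and let the collected data define one of the two languages. If the changes never stop, the machine fails on that language, whatever it is. If they stop, the machine cannot distinguish that language from the set of all numbers.

## 1. Preliminaries

Our notation follows SIE. $N$ is the set of natural numbers, and $W_0,W_1,\ldots$ is an acceptable indexing of the class RE of r.e. sets, or *languages*. Fix a recursive bijection $\langle\cdot,\cdot\rangle:N^2\to N$. The set $\{\langle x,f(x)\rangle\mid x\in\operatorname{dom}f\}$ *represents* the function $f$. The languages representing total functions form the class $\mathrm{RE}_{\mathrm{svt}}$.

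SEQ is the set of finite sequences of numbers, $\wedge$ is concatenation, and $\operatorname{rng}(\alpha)$ is the set of terms of a sequence $\alpha$. A *text for* $L$ is an infinite sequence $t$ with $\operatorname{rng}(t)=L$.

A *machine* is a partial recursive function $\theta:\mathrm{SEQ}\to N$. It *converges on $t$ to $j$* if it is defined on every finite initial segment of $t$ and has value $j$ on all but finitely many of them. It *identifies* $L$ if on each text for $L$ it converges to an index for $L$. It identifies a collection of languages if it identifies each member, and the collection is then *identifiable*.

Sets $V_0,V_1,\ldots$ are *uniformly r.e.* if $\{\langle i,x\rangle\mid x\in V_i\}$ is r.e. We use two textbook facts about such sets (Rogers, 1967).

(a) *The s-m-n theorem.* There is a total recursive $g$ with $W_{g(i)}=V_i$ for all $i$.

(b) *The recursion theorem.* There is an $i$ with $W_i=V_i$.

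No result of learning theory is assumed.

## 2. Synthesizers and Mind Changes

**Definition 2A** (SIE). (i) A *synthesizer* is a partial recursive function $S:N\times\mathrm{SEQ}\to N$. We write $S_i$ for the machine $\lambda\sigma\cdot S(i,\sigma)$.

(ii) Let $\mathbf D$ assign a collection of languages to each number. A set $X\subseteq N$ is *performable on* $\mathbf D$ if there is a synthesizer $S$ such that $S_i$ identifies $\mathbf D(i)$ for every $i\in X$.

(iii) $[i]=\{W_j\mid j\in W_i\}$, and $[i]_{\mathrm{svt}}=[i]\cap\mathrm{RE}_{\mathrm{svt}}$.

The following notion is classical (compare Blum and Blum, 1975).

**Definition 2B.** A *mind change of $\theta$ beyond $\sigma$* is a finite sequence $\tau$ extending $\sigma$ such that $\theta(\sigma)$ and $\theta(\tau)$ are defined and unequal.

The *first* mind change beyond $\sigma$ is the one found first by a fixed dovetailing of the computations of $\theta$. If there is none, the search runs forever. Observe:

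$(*)$ If $\theta$ has no mind change beyond $\sigma$, then on a text beginning with $\sigma$ it can converge only to $\theta(\sigma)$.

Indeed, if $\theta$ converges to $j$ on such a text, then $\theta(\sigma)$ is defined and $\theta(\tau)=j$ for some extension $\tau$ of $\sigma$.

## 3. Pairs of Indices in RE

Here is the main result. As in SIE, the two indices are distinct but may index the same language.

**Proposition 3A** (SIE, Proposition 3A). *$\{i\mid\operatorname{card}(W_i)=2\}$ is not performable on $[\cdot]$.*

*Proof.* Let $S$ be a synthesizer. For each $i$, start with the one-term sequence $\sigma_0=(0)$ and, for as long as possible, put

$$\sigma_{n+1}=\text{the first mind change of }S_i\text{ beyond }\sigma_n.$$

The sets $L_i=\bigcup_n\operatorname{rng}(\sigma_n)$ are uniformly r.e., so $L_i=W_{g(i)}$ for some total recursive $g$. Of two fixed, distinct indices for $N$, let $p(i)$ be the first that differs from $g(i)$. By the recursion theorem, fix $i$ with $W_i=\{g(i),p(i)\}$. Then $\operatorname{card}(W_i)=2$ and $[i]=\{L_i,N\}$.

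If there are infinitely many $\sigma_n$, their union is a text for $L_i$ on which $S_i$ does not converge.

If some $\sigma_n$ is the last, then $L_i=\operatorname{rng}(\sigma_n)\ne N$. Both $L_i$ and $N$ have texts beginning with $\sigma_n$. By $(*)$, $S_i$ can converge on these only to $S_i(\sigma_n)$, which cannot be an index for both languages.

In neither case does $S_i$ identify $[i]$. ∎

The choice of $N$ as one member of the pair and the use of the recursion theorem come from SIE. The opposition between an infinite language and its finite subsets goes back to Gold (1967).

## 4. Identifiable Collections in $\mathrm{RE}_{\mathrm{svt}}$

To treat functions, we run the search on graphs and replace $N$ by the functions that are eventually zero. This is the diagonalization familiar from the non-union theorem of Bārzdiņš (1974) and Blum and Blum (1975); see also Case and Smith (1983). Appending a 1 after each mind change keeps the listed indices inequivalent, so that one construction gives two results of SIE.

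**Definition 4A.** (i) (SIE) EXT is the set of $i$ such that distinct members of $W_i$ index distinct languages.

(ii) $\mathbf Z$ is the collection of languages representing total functions with only finitely many nonzero values.

Suppose that $F$ represents a finite function with no zero values. From a list of $F$ in increasing order, compute an index $z(F)$ for the member of $\mathbf Z$ obtained by extending that function with zeros. The set $Z$ of all the numbers $z(F)$ is r.e., and it consists of exactly one index for each member of $\mathbf Z$.

**Proposition 4A.** *For every synthesizer $S$ there is $i\in\mathrm{EXT}$ such that $[i]$ is identifiable, but $S_i$ does not identify $[i]_{\mathrm{svt}}$.*

*Proof.* For a finite or infinite sequence $\alpha$, let $\alpha^*$ be the sequence $\langle0,\alpha(0)\rangle,\langle1,\alpha(1)\rangle,\ldots$ of the same length. For each $i$, let $\theta_i(\sigma)=S_i(\sigma^*)$. Start with $\sigma_0=(1)$ and, for as long as possible, put

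$$\sigma_{n+1}=\tau_n\wedge1,\quad\text{where }\tau_n\text{ is the first mind change of }\theta_i\text{ beyond }\sigma_n.$$

Let $\alpha$ be the union of the $\sigma_n$, and let $G_i=\operatorname{rng}(\alpha^*)$. The $G_i$ are uniformly r.e., so $G_i=W_{g(i)}$ for some total recursive $g$. By the recursion theorem, fix $i$ with $W_i=Z\cup\{g(i)\}$. Then $[i]=\mathbf Z\cup\{G_i\}$.

If $\alpha$ is infinite, then $G_i\in\mathrm{RE}_{\mathrm{svt}}$, and $\alpha^*$ is a text for $G_i$ on which $S_i$ does not converge. If $\alpha$ is finite, then

$$(\alpha\wedge0\wedge0\wedge0\wedge\cdots)^*\quad\text{and}\quad(\alpha\wedge1\wedge0\wedge0\wedge\cdots)^*$$

are texts for distinct members of $\mathbf Z$. By $(*)$ applied to $\theta_i$, the machine $S_i$ can converge on these only to $\theta_i(\alpha)$. In neither case does $S_i$ identify $[i]_{\mathrm{svt}}$.

Now $G_i$ either is finite or represents a total recursive function taking the value 1 infinitely often. In both cases $G_i$ is a recursive set, and no member of $\mathbf Z$ is a subset of it. In particular, $i\in\mathrm{EXT}$.

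Finally, the following machine identifies $[i]$. On input $\delta$, it conjectures $g(i)$ if $\operatorname{rng}(\delta)\subseteq G_i$. Otherwise it forms

$$F=\{\langle x,y\rangle\in\operatorname{rng}(\delta)\mid y\ne0\}$$

and conjectures $z(F)$, or 0 if $F$ represents no function. On a text for $G_i$, the conjecture is always $g(i)$. A text for $L\in\mathbf Z$ eventually displays an element outside $G_i$ and all the finitely many $\langle x,y\rangle\in L$ with $y\ne0$. From then on the conjecture is a fixed index for $L$. ∎

The last machine uses a decision procedure for $G_i$. Only the existence of that procedure is needed; it need not be computable from $i$.

**Corollary 4A** (SIE, Propositions 4D and 3C).

(i) *$\{i\mid[i]_{\mathrm{svt}}\text{ is identifiable}\}$ is not performable on $[\cdot]_{\mathrm{svt}}$.*

(ii) *$\{i\in\mathrm{EXT}\mid[i]\text{ is identifiable}\}$ is not performable on $[\cdot]$.*

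*Proof.* Given $S$, take $i$ from Proposition 4A. Since $[i]_{\mathrm{svt}}\subseteq[i]$, both collections are identifiable, and $S_i$ identifies neither. ∎

## 5. Concluding Remarks

The proof of Proposition 3A has one construction rule and two outcomes. It may be compared with the original proof and with the standard alternative method.

— The proof in SIE alternates between two kinds of stages and prepares a new infinite text at each. One kind enumerates conjectured languages in search of an overgeneralization; the other waits for the conjecture to be withdrawn. Three outcomes are then analyzed. Our construction has no alternation and no intermediate texts, and it only compares conjectures as numbers.

— The locking-sequence argument of Blum and Blum (1975) can be carried out effectively to produce a language to pair with $N$. That argument interleaves mind changes with an enumeration of a prescribed language, and then verifies that the result is a text for that language. (For a recent presentation, see Cipriani, Ritter, and San Mauro, 2026, Theorem 3.2.) Our proof needs neither step, because the union of the $\sigma_n$, when infinite, is a text for $L_i$ by definition. Whether $L_i=N$ in that case is irrelevant.

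Searching for mind changes is not a new device, nor is letting a diagonal sequence define its own target. Both occur in the non-union argument for functions. The point of this note is that, together with the recursion theorem, they suffice for the theorem on pairs.

Further results on synthesis appear in Kapur and Bilardi (1992) and Baliga, Case, and Jain (1999) for languages, and in Jantke (1979) and Zilles (2001) for functions. We have not been able to examine the proofs in those four papers, so we cannot exclude that the same shortcut occurs there. The results of SIE on special design requirements (its Sections 5–10) are separate statements and are not reproved here.

## References

Baliga, G., Case, J., and Jain, S. (1999), The synthesis of language learners, *Inform. and Comput.* **152**, 16–43.

Bārzdiņš, J. (1974), Two theorems on the limiting synthesis of functions, *in* "Theory of Algorithms and Programs," Vol. 1, pp. 82–88, Latvian State University, Riga. [In Russian]

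Blum, L., and Blum, M. (1975), Toward a mathematical theory of inductive inference, *Inform. and Control* **28**, 125–155.

Case, J., and Smith, C. (1983), Comparison of identification criteria for machine inductive inference, *Theoret. Comput. Sci.* **25**, 193–220.

Cipriani, V., Ritter, M., and San Mauro, L. (2026), The tolerant learning hierarchy for c.e. sets, arXiv:2607.06694.

Gold, E. M. (1967), Language identification in the limit, *Inform. and Control* **10**, 447–474.

Jantke, K. P. (1979), Natural properties of strategies identifying recursive functions, *Elektron. Informationsverarb. Kybernet.* **15**, 487–496.

Kapur, S., and Bilardi, G. (1992), On uniform learnability of language families, *Inform. Process. Lett.* **44**, 35–38.

Osherson, D. N., Stob, M., and Weinstein, S. (1988), Synthesizing inductive expertise, *Inform. and Comput.* **77**, 138–161.

Rogers, H. (1967), "Theory of Recursive Functions and Effective Computability," McGraw–Hill, New York.

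Zilles, S. (2001), On the synthesis of strategies identifying recursive functions, *in* "Computational Learning Theory (COLT/EuroCOLT 2001)," Springer, Berlin.
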